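# A Law of Large Numbers in Time for Arbitrary Stochastic Policies in Continuous-time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, a stochastic policy is executed by drawing actions on a grid of mesh $h$. Jia, Ouyang and Zhang showed that, for regular policies, the effect of these draws averages out along a single sequence as $h\to0$. We prove that this law of large numbers in time needs no regularity of the policy. Consider a bounded, uniformly elliptic system with control in both drift and volatility. For every Borel policy, the value conditional on the sampling noise is within $O(h^\alpha)$ of its mean, with exponential tails and with constants independent of the policy. This holds although the aggregated equation may be ill-posed and does not approximate the sampled dynamics uniformly. The exponent cannot be replaced by $1/2$, or by any positive number independent of the ellipticity. The key result is a quantitative martingale representation theorem. Its proof also shows that every strong Markov solution of a uniformly elliptic SDE with bounded measurable coefficients has the predictable representation property, even when uniqueness in law fails.

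## 1. Introduction

### Stochastic policies in continuous-time RL

Much of continuous-time reinforcement learning (RL) rests on the exploratory framework of Wang, Zariphopoulou and Zhou [26]; see for example [9]. There, the performance of a stochastic policy is described by the *aggregated dynamics*, whose drift and covariance are averages over the policy. An actual agent draws an action at each point of a time grid and holds it until the next point. This produces the *sampled dynamics*, which carry both the system noise $W$ and the sampling noise $\xi$.

Jia, Ouyang and Zhang [8] quantified the distance between the two dynamics. They also found that one need not average over $\xi$: on a fine grid, a single realization gives the right expected return with high probability [8, Theorem 4.3]. They call this a *law of large numbers in time*.

### Execution of irregular policies

The proof in [8] applies Itô's formula to a classical solution of the Kolmogorov equation of the aggregated dynamics. Its constants therefore depend on the smoothness of the policy. A learning algorithm rarely controls this smoothness. Greedy and $\varepsilon$-greedy policies are typically discontinuous, and softmax policies steepen as the temperature falls.

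When the volatility is controlled, this difficulty is substantial. A Borel policy produces a merely measurable diffusion matrix, and in dimension at least three the aggregated equation can then have several solutions in law [15, 19]. An irregular policy can also store an early draw in the state and amplify it later. We therefore ask:

**Q1.** Does the sampling noise average out for every policy, at a rate independent of the policy?

**Q2.** If so, what explains it when the aggregated dynamics are not available for comparison?

### Our contributions

We answer both questions for bounded, uniformly elliptic systems in every dimension.

- For every Borel policy, the return equals its mean plus a discrete stochastic integral against the martingale part of the state, up to an $L^2$ error $Ch^\alpha$ (Theorem 4.1). The constants do not depend on the policy.
- Consequently, the law of large numbers in time holds for every Borel policy at rate $h^\alpha$, with exponential tails (Theorem 4.2).
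- The exponent must depend on the ellipticity. It can be arbitrarily small even for two actions and a policy that is smooth outside one point (Theorem 4.3).
- In the time-homogeneous case, the law of the state given $\xi$ converges almost surely to that of the aggregated dynamics whenever the latter is unique. This covers all time-independent Borel policies in dimensions one and two (Theorem 4.4).
- Every strong Markov solution of a uniformly elliptic SDE with bounded measurable coefficients has the predictable representation property, and is therefore extremal (Theorem 5.1).

Boundedness and ellipticity are not required in the smooth setting of [8]. For arbitrary policies, ellipticity cannot be dropped (Example 4.1).

### Our approaches and key technical challenges

The only continuity estimate available for the value function is a Hölder estimate with a small exponent. This is too weak for a Taylor expansion. We instead study the error made when the return is approximated by stochastic integrals whose integrands change every $\ell$ steps. We show that dividing $\ell$ by a fixed factor removes a fixed fraction of this error.

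Suppose that a function of the future state is almost orthogonal to such integrals. A Girsanov density is one plus a stochastic integral, so changing the drift barely changes the mean of the function. But a suitable drift steers the state close to any chosen point. The conditional expectation of the function at an intermediate time must then be almost constant.

To use this argument in $L^2$, we need a smoothing estimate for square-integrable data that is uniform over policies and scales. We obtain it from a hypercontractive inequality.

### Most related works

A bound conditional on the sampling noise was proved for linear-quadratic problems in [23], and for smooth or Hölder aggregated coefficients in [8]. Limits of sampled dynamics are also studied in [2] and, for uncontrolled volatility, in [4]. Pham, Zhang and Zhu [16] bound the discretization error of the mean value in terms of the policy density and the gradient of the value function. Quenched limit theorems such as [17] assume a statistically homogeneous environment, whereas our policy depends on time and state arbitrarily.

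The predictable representation property is equivalent to extremality [7]; see also [22]. It therefore holds under uniqueness in law, and for the particular solutions obtained by Krylov's selection procedure [10]. We are not aware of an earlier result for all strong Markov solutions. Rates for discrete representations are known under smooth coefficients, for example [6]. Small powers also occur in the regularity and homogenization theory of nondivergence equations [13, 3].

Several ingredients are borrowed. We rely on the Krylov–Safonov estimate [12] and treat tails in the oscillation argument as in [20]. The passage from a Harnack inequality with a power to hypercontractivity follows Wang [25]. The final iteration is a form of Widman's hole filling [27]. The singular solution behind Theorem 4.3 is in the spirit of [18], and the identification of limits uses a discrete Krylov estimate as in [28].

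### Organization of the paper

Section 2 states the assumptions and the classical estimates that we use. Section 3 defines the sampled dynamics. Section 4 contains the main results and Section 5 their applications. The proofs are in Section 6, except for two lemmas proved in Appendix A.

## 2. Preliminary

### 2.1. Controlled and aggregated dynamics

Let $A$ be a Polish space and $W$ a $d$-dimensional Brownian motion. The state in $\mathbb R^d$ follows
$$
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,\qquad t\in[0,1]. \tag{2.1}
$$
The running reward is $r(t,x,a)$ and the terminal reward is $g(x)$. Matrices carry the Frobenius norm.

**(H.1)** The functions $b,\sigma$ are Borel. For some $L\ge1$, they are $L$-Lipschitz in $x$, $|b|+|\sigma|\le L$, and $\sigma\sigma^\top\ge L^{-1}I$.

**(H.2)** The function $r$ is Borel, $g$ is $1$-Lipschitz, and $|r|,|g|\le1$.

A *policy* is any Borel probability kernel $\pi(da|t,x)$. Its aggregated dynamics are
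$$
d\tilde X_t=\tilde b(t,\tilde X_t)\,dt+\tilde\Sigma^{1/2}(t,\tilde X_t)\,dW_t,\qquad
\tilde b=\int_A b\,d\pi,\quad \tilde\Sigma=\int_A\sigma\sigma^\top d\pi. \tag{2.2}
$$
We do not assume that (2.2) is well-posed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $L$.

### 2.2. Classical estimates

An *elliptic Itô process* started from $(s,x)$ is a process $X_t=x+\int_s^tb_u\,du+M_t$, where $M$ is a continuous martingale, $M_s=0$, $d\langle M\rangle_u=\Sigma_u\,du$, and
$$
|b_u|\le L,\qquad \Sigma_u\ge L^{-1}I,\qquad \operatorname{tr}\Sigma_u\le L^2 .
$$
Brownian rescaling of an interval of length $\tau\le1$ to unit length preserves this class. Facts (E1)–(E3) hold for every such process.

**(E1)** (Exponential martingale inequality.) For $\tau\le1$ and $R>0$,
$$
\mathbb P\Big(\sup_{s\le t\le s+\tau}|X_t-x|>R\sqrt\tau\Big)\le Ce^{-cR^2}.
$$

**(E2)** (Krylov [11, Chapter 2].) For Borel $f$, we have $\mathbb E\int_s^1|f(X_t)|\,dt\le C\|f\|_{L^{d+1}(\mathbb R^d)}$.

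**(E3)** (Krylov–Safonov [12].) Let $R\le1$, $s\in[t,t+R^2/4]$ and $|x-z|_\infty\le R/2$. Let $\Gamma$ be a closed set filling at least one eighth of $[t+R^2/2,t+R^2]\times(z+[-R,R]^d)$. Then $(u,X_u)$ hits $\Gamma$ with probability at least $c$.

**(E4)** (Gaussian bounds; see [14].) Under (H.1), equation (2.1) with a constant action $a$ has a transition density satisfying
$$
c\,\tau^{-d/2}e^{-C|y-x|^2/\tau}\le p^a(s,x;s+\tau,y)\le C\tau^{-d/2}e^{-c|y-x|^2/\tau}.
$$

**(E5)** (John–Nirenberg; see [5].) If a martingale $(m_j,\mathcal F_j)_{j\le n}$ satisfies $\mathbb E[|m_n-m_{j-1}|^2\mid\mathcal F_j]\le\beta^2$ for all $j\ge1$, then $\mathbb E\exp(c|m_n-m_0|/\beta)\le2$.

## 3. Probabilistic Setup for the Sampled Dynamics

Let $h=1/n$ and $t_j=jh$. As in [8], let $\xi=(\xi_j)_{j\ge0}$ be i.i.d. and independent of $W$. Let $\phi$ be a Borel map such that $\phi(t,x,\xi_0)$ has law $\pi(\cdot|t,x)$. The sampled dynamics solve (2.1) with
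$$
a_t=\phi(t_j,X_{t_j},\xi_j),\qquad t\in[t_j,t_{j+1}).
$$
By (H.1), there is a unique strong solution, constructed one step at a time.

Write $\mathbb P_{i,x}$ for the system started from $x$ at time $t_i$, and put
$$
P_{i,k}f(x)=\mathbb E_{i,x}f(X_{t_k}),\qquad M_t=\int_{t_i}^t\sigma(s,X_s,a_s)\,dW_s .
$$
Let $\mathcal G_k$ be generated by the increments of $W$ on $[t_i,t_k]$ and by $\xi_i,\dots,\xi_{k-1}$. Given $\mathcal G_k$, the system restarts with law $\mathbb P_{k,X_{t_k}}$. The state is an elliptic Itô process, both unconditionally and conditionally on $\xi$.

The return and the value function are
$$
Y=\int_{t_i}^1r(t,X_t,a_t)\,dt+g(X_1),\qquad v_i(x)=\mathbb E_{i,x}Y .
$$
The martingale $N_k=\mathbb E_{i,x}[Y|\mathcal G_k]$ is bounded by $2$ and satisfies
$$
N_k-N_j=\int_{t_j}^{t_k}r(t,X_t,a_t)\,dt+v_k(X_{t_k})-v_j(X_{t_j}). \tag{3.1}
$$
The advantage $\mathrm{Adv}_j(x,a)$ is the mean of $N_{j+1}-N_j$ when step $j$ starts from $x$ and uses the action $a$. Its average under $\pi(\cdot|t_j,x)$ is zero.

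For a given starting point, put
$$
J=\mathbb E_{i,x}Y,\qquad J(\xi)=\mathbb E_{i,x}[Y\mid\xi].
$$

## 4. Error Estimates for Arbitrary Policies

### 4.1. Martingale representation of the return

The next theorem answers Q2.

**Theorem 4.1.** *Suppose (H.1) and (H.2) hold. There are $\alpha>0$ and $C$, depending only on $d$ and $L$, with the following property. For every $n$ and every policy, there are bounded Borel functions $H_j:\mathbb R^d\to\mathbb R^d$ such that, for all $i$ and $x$,*
$$
\mathbb E_{i,x}\Big|Y-v_i(x)-\sum_{j=i}^{n-1}H_j(X_{t_j})\cdot(M_{t_{j+1}}-M_{t_j})\Big|^2\le Ch^{2\alpha}. \tag{4.1}
$$

For a smooth policy one could take $H_j$ to be the gradient of the aggregated value function. Here $H_j$ is a linear regression coefficient.

### 4.2. Error conditioned on the sampling noise

The sum in (4.1) has mean zero for each fixed $\xi$. This leads to the answer to Q1.

**Theorem 4.2.** *Suppose (H.1) and (H.2) hold. For every $n$, every policy, every sampling map $\phi$ and every starting point,*
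$$
\mathbb E\exp\big(c\,h^{-\alpha}|J(\xi)-J|\big)\le2 .
$$
*In particular, $|J(\xi)-J|\le Ch^\alpha\log(2/\delta)$ with probability at least $1-\delta$.*

The constants are the same for all policies. The exceptional set of sequences $\xi$ may depend on the policy.

**Remark 4.1.** If the volatility is uncontrolled, an elementary argument gives order $1/2$ in $L^2$. By Girsanov's theorem, the laws of one step under two actions have $\chi^2$-divergence at most $Ch$. The Cauchy–Schwarz inequality then gives
$$
\mathrm{Adv}_j(x,a)^2\le Ch^2+Ch\,\mathbb E_{j,x}|N_{j+1}-N_j|^2 .
$$
Summing and using (6.10) below gives $\operatorname{Var}J(\xi)\le Ch$. With controlled volatility the one-step divergence does not tend to zero, and this argument gives nothing.

In fact, the rate itself changes when the volatility is controlled.

**Theorem 4.3.** *Let $\vartheta\in(0,1/2)$. There are a system satisfying (H.1), with $d=8$, two actions, $b=0$ and $\sigma=\sigma(a)$, and a time-independent policy that is smooth outside the origin, with the following property. Start from $X_0=0$ and take $g=0$. For all large $n$, there is a $1$-Lipschitz reward $r=r(x)$ with $|r|\le1$ such that*
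$$
\mathbb E|J(\xi)-J|\ge c_\vartheta h^\vartheta ,
$$
*where $c_\vartheta>0$ does not depend on $n$.*

Two examples explain the form of Theorem 4.2.

**Example 4.1** (Ellipticity is needed). Let $dX_t=a_t\,dt$ with $A=\{-1,1\}$ and $X_0=0$. Let the policy toss a fair coin at $0$ and choose $\operatorname{sign}(x)$ elsewhere. Then $X_1$ equals the first toss for every $n$.

**Example 4.2** (The mean $J$ cannot be replaced by the aggregated value). Let $dX_t=a_t\,dW_t$ with $A=\{1,2\}$, $X_0=0$, $r=0$ and $g=\cos$. Let $\pi_k$ choose $1$ when $\lfloor kx\rfloor$ is even and $2$ otherwise.

Fix $n$ and let $k\to\infty$. The indicator of each action region tends weakly to $1/2$, and Gaussian convolution turns this into $L^1$ convergence of the state densities. Hence
$$
J\to e^{-h/2}\big(\tfrac12e^{-h/2}+\tfrac12e^{-2h}\big)^{n-1}=e^{-5/4}+O(h).
$$
The aggregated process is a time-changed Brownian motion. Its limiting variance is the harmonic mean $8/5$ of $1$ and $4$, so its value tends to $e^{-4/5}$. The weak error studied in [8] therefore does not tend to zero uniformly over policies.

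### 4.3. Almost sure convergence

Fix $X_0=x_0$. Let $Q_n$ be the law of the sampled state on $C([0,1];\mathbb R^d)$, and let $Q_n^\xi$ be its conditional law given $\xi$.

**Theorem 4.4.** *Suppose (H.1) holds.*

1. *Almost surely, the Prokhorov distance between $Q_n^\xi$ and $Q_n$ tends to zero. The policy may depend on $n$.*
2. *Suppose $b,\sigma,\pi$ depend on neither $t$ nor $n$. Then every limit point of $(Q_n)$ is a weak solution of (2.2). If this solution is unique in law, $Q_n^\xi$ converges to it almost surely.*

Uniqueness in part 2 is automatic for $d\le2$ [21, Section 7.3]. In any dimension, it holds when $\tilde\Sigma$ is continuous [21], or constant on each cell of a finite polyhedral partition [1]. We do not know whether $(Q_n)$ converges without uniqueness.

## 5. Applications

### 5.1. Freezing the sampling noise

For fixed $\xi$, the map $(t_j,x)\mapsto\phi(t_j,x,\xi_j)$ is a deterministic feedback policy with value $J(\xi)$. A union bound in Theorem 4.2 gives the following.

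**Corollary 5.1.** *Consider $m$ triples of system, rewards and policy, satisfying (H.1) and (H.2) with the same $d,L$ and using the same sequence $\xi$. With probability at least $1-\delta$, all of them satisfy*
$$
|J(\xi)-J|\le Ch^\alpha\log(2m/\delta).
$$

Thus any stochastic policy can be made deterministic without knowing the model, while preserving $\exp(o(h^{-\alpha}))$ objectives or constraints up to a vanishing error.

### 5.2. Advantages and policy updates

Tallec, Blier and Ollivier [24] showed, under smoothness assumptions, that advantages vanish as $h\to0$. Here their total square vanishes for every policy.

**Proposition 5.1.** *Suppose (H.1) and (H.2) hold. For every policy,*
$$
\mathbb E\sum_j\mathrm{Adv}_j(X_{t_j},a_{t_j})^2\le Ch^{2\alpha}.
$$
*If two policies satisfy $\int_A(\sqrt{d\pi'}-\sqrt{d\pi})^2\le\varepsilon^2$ at every $(t,x)$, their values differ by at most $Ch^\alpha\sqrt n\,\varepsilon$.*

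A comparison of the trajectory laws gives only $C\sqrt n\,\varepsilon$.

### 5.3. Diffusions with measurable coefficients

Let $\tilde b,\tilde\Sigma$ be any Borel functions on $[0,1]\times\mathbb R^d$ with $|\tilde b|\le L$, $\tilde\Sigma\ge L^{-1}I$ and $\operatorname{tr}\tilde\Sigma\le L^2$. Let $(\mathbb P_{t,x})$ be a Borel strong Markov family of solutions of the associated martingale problem, on the canonical space. Such families exist [10]. Put
$$
M_t=X_t-X_0-\int_0^t\tilde b(s,X_s)\,ds .
$$

**Theorem 5.1.** *For every such family and every $x$, the following hold under $\mathbb P_{0,x}$.*

1. *Estimate (4.1) holds for $Y=g(X_1)$, for every $n$ and every $g$ as in (H.2).*
2. *Every square-integrable functional $F$ of the path equals $\mathbb EF+\int_0^1H_t\cdot dM_t$ for a predictable, square-integrable $H$.*
3. *The law $\mathbb P_{0,x}$ is an extreme point of the set of solutions started from $(0,x)$.*

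## 6. Proofs of Main Results

### 6.1. Proof of Theorem 4.1

The first two lemmas are proved in Appendix A. Put $\kappa_0=1/(2+2L^2)$, and write $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Lemma 6.1.** *Let $X$ be an elliptic Itô process started from $(s,x)$, and let $\tau\le1$.*

1. *We have $\mathbb E\exp(\kappa_0|X_{s+\tau}-x|^2/\tau)\le e^{2L^2}$.*
2. *For $\rho\in(0,1]$ and $y\in\mathbb R^d$,*
$$
\mathbb P(|X_{s+\tau}-y|\le\rho\sqrt\tau)\ge c\rho^Ce^{-C|x-y|^2/\tau}.
$$
3. *For $R\ge1$ and $\varepsilon>0$, there is $K=K(R,\varepsilon,d,L)$ with the following property. If $|y-x|\le R\sqrt\tau$, there is a functional $Z\ge0$ of $(X,M)$ on $[s,s+\tau]$ with $\mathbb EZ=1$, $\|Z\|\le K$, and*
$$
\mathbb E\big[Z|X_{s+\tau}-y|^2\big]\le\varepsilon^2\tau,\qquad
\mathbb E\big[Ze^{\kappa_0|X_{s+\tau}-y|^2/\tau}\big]\le e^{2L^2+R^2}.
$$
*Moreover, for every integer $B\ge1$, the variable $Z-1$ is within $L^2$ distance $KB^{-1/2}$ of an integral against $M$ whose integrand is adapted to $(X,M)$ and constant on each of $B$ equal subintervals.*

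**Lemma 6.2.** *There is $\gamma=\gamma(d,L)\in(0,1)$ such that the following holds for every policy. Let $i<k$, let $f:\mathbb R^d\to[0,1]$ be Borel, and put $u=P_{i,k}f$. Then*
$$
|u(x)-u(y)|\le C\Big(\frac{|x-y|+\sqrt h}{\sqrt{t_k-t_i}}\Big)^\gamma. \tag{6.1}
$$
*Moreover, for $\varepsilon\in(0,1]$,*
$$
u(x)\ge\varepsilon,\quad |y-x|\le c\varepsilon^{1/\gamma}\sqrt{t_k-t_i}\quad\Longrightarrow\quad u(y)\ge c\varepsilon^C. \tag{6.2}
$$

The rest of this subsection uses only these lemmas, (E1), the Itô structure of $X$, and the Markov property at grid times. We first extend (6.1) from bounded to square-integrable data.

**Lemma 6.3.** *There is an integer $D=D(d,L)\ge3$ with the following property. Let $\ell\ge1$, $i+D\ell\le n$, $x\in\mathbb R^d$ and $\tau=\ell h$. Let $f$ be Borel, of at most linear growth, with $\mathbb E_{i,x}f(X_{t_{i+D\ell}})^2\le1$. Put*
$$
w=P_{i+\ell,i+D\ell}f,\qquad \Psi(y)=\exp\big(\kappa_0|y-x|^2/(4\tau)\big).
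$$
*Then $|w|\le C\Psi$, and*
$$
|w(y)-w(y')|\le C\Big(\frac{|y-y'|+\sqrt h}{\sqrt\tau}\Big)^{\gamma/2}\big(\Psi(y)+\Psi(y')\big). \tag{6.3}
$$

*Proof.* **Step 1: a Harnack inequality with a power.** Let $k-j\ge2$, $S=t_k-t_j$, $0\le\varphi\le1$ and $u_l=P_{l,k}\varphi$. We claim that, for some $m=m(d,L)\ge1$,
$$
u_j(z)\ge c\,u_j(y)^m e^{-C|y-z|^2/S}\qquad\text{for all }y,z. \tag{6.4}
$$
Suppose $\varepsilon=u_j(y)>0$, and put $l=j+\lfloor(k-j)/2\rfloor$. Then $S/3\le t_l-t_j\le S/2$.

By (E1), $\mathbb P_{j,y}(|X_{t_l}-y|>R\sqrt S)\le\varepsilon/2$ for $R^2=C(1+\log(1/\varepsilon))$. Since $\varepsilon=\mathbb E_{j,y}u_l(X_{t_l})$, there is $y'$ with $|y'-y|\le R\sqrt S$ and $u_l(y')\ge\varepsilon/2$. By (6.2), $u_l\ge c\varepsilon^C$ on the ball of radius $c\varepsilon^{1/\gamma}\sqrt S$ about $y'$.

Lemma 6.1(2) now gives $u_j(z)\ge c\varepsilon^Ce^{-C|z-y'|^2/S}$. Since $|z-y'|^2\le2|z-y|^2+2R^2S$, this proves (6.4).

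**Step 2: hypercontractivity.** Let $\mu_\ell$ be the law of $X_{t_{i+\ell}}$ under $\mathbb P_{i,x}$. For an integer $D_0\ge3$, put $T_\ell=P_{i+\ell,i+D_0\ell}$.

By (E1), $\mu_\ell$ gives mass at least $1/2$ to a ball of radius $C\sqrt{\ell h}$ about $x$. Integrate (6.4) over $z$ in this ball against $\mu_\ell$. For every Borel set $E$, we obtain
$$
T_\ell\mathbf 1_E(y)\le C\exp\Big(\frac{C_1|y-x|^2}{(D_0-1)\ell h}\Big)\,\mu_{D_0\ell}(E)^{1/m},
$$
where $C,C_1,m$ do not depend on $D_0$. Fix $D_0$ with $C_1/(D_0-1)\le\kappa_0/(4m)$. The exponential factor is then at most $\Psi(y)^{1/m}$.

Suppose $\|\varphi\|_{L^{2m}(\mu_{D_0\ell})}\le1$. Markov's inequality gives $\mu_{D_0\ell}(|\varphi|>s)^{1/m}\le s^{-2}$. Integrating over $s>\Lambda$ yields
$$
T_\ell\big(|\varphi|-\Lambda\big)_+\le C\Psi^{1/m}/\Lambda,\qquad\Lambda>0. \tag{6.5}
$$
Take $\Lambda=1$ and use Lemma 6.1(1). It follows that $T_\ell$ maps $L^{2m}(\mu_{D_0\ell})$ to $L^{4m}(\mu_\ell)$ with norm at most $C$.

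The operator $T_\ell$ is also a contraction from $L^p(\mu_{D_0\ell})$ to $L^p(\mu_\ell)$ for every $p\ge1$. Interpolate with the case $p=1$. By the Riesz–Thorin theorem, for $1<p\le2m$ it maps $L^p$ to $L^q$ with norm at most $C$, where
$$
1-\frac1q=\lambda\Big(1-\frac1p\Big),\qquad \lambda=\frac{1-1/(4m)}{1-1/(2m)}>1 .
$$
These bounds hold at every scale $\ell$.

**Step 3: iteration.** Starting from $p=2$, a number $s=s(m)$ of applications of the last bound raises the exponent to at least $2m$. Put $D=D_0^{s+1}$ and
$$
\varphi=T_{D_0\ell}\,T_{D_0^2\ell}\cdots T_{D_0^s\ell}\,f .
$$
Then $w=T_\ell\varphi$ and $\|\varphi\|_{L^{2m}(\mu_{D_0\ell})}\le C$. Estimate (6.5) gives $|w|\le C\Psi$.

Now clip $\varphi$ at $\pm\Lambda$. Apply (6.1) to the clipped function and (6.5) to the remainder. With $\delta=(|y-y'|+\sqrt h)/\sqrt\tau$, we obtain
$$
|w(y)-w(y')|\le C\Lambda\delta^\gamma+C\big(\Psi(y)+\Psi(y')\big)/\Lambda .
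$$
The choice $\Lambda=\delta^{-\gamma/2}$ proves (6.3). ∎

Fix $i$, $x$ and a block length $\ell$, and work under $\mathbb P_{i,x}$. Let $\mathcal S_q$ be the space of sums
$$
\sum_{j=0}^{q-1}\theta_j\cdot\big(M_{t_{i+(j+1)\ell}}-M_{t_{i+j\ell}}\big),\qquad\theta_j\in L^2(\mathcal G_{i+j\ell};\mathbb R^d).
$$
By ellipticity, $\mathcal S_q$ is closed in $L^2$. Let $\Pi_q$ be the orthogonal projection onto it. The next lemma is the central estimate.

**Lemma 6.4.** *For every $\eta\in(0,1)$, there are an integer $B$ and a constant $K$, depending only on $\eta,d,L$, with the following property. Let $i+DB\ell\le n$ and $F=f(X_{t_{i+DB\ell}})$, where $f$ is Borel and of at most linear growth. Then*
$$
\big\|\mathbb E[F|\mathcal G_{i+B\ell}]-\mathbb EF\big\|\le K\|\Pi_BF\|+\eta\|F\|.
$$

*Proof.* We may assume $\|F\|=1$. Put $\tau=B\ell h$ and $X'=X_{t_{i+B\ell}}$. Then $\mathbb E[F|\mathcal G_{i+B\ell}]=w(X')$, where $w$ satisfies Lemma 6.3 with $B\ell$ in place of $\ell$. Note that $\sqrt{h/\tau}\le B^{-1/2}$.

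We have $|w|\le C\Psi$, $|\mathbb EF|\le1$ and $\mathbb E\Psi(X')^4\le C$. By (E1), we can therefore fix $R=R(\eta,d,L)$ such that
$$
\big\|(w(X')-\mathbb EF)\mathbf 1_{\{|X'-x|>R\sqrt\tau\}}\big\|\le\eta/2 .
$$

Let $|y-x|\le R\sqrt\tau$, and take $Z$ and $K$ from Lemma 6.1(3). Since
$$
\Psi(X')^2\le e^{\kappa_0R^2}e^{\kappa_0|X'-y|^2/\tau},
$$
estimate (6.3) and the Cauchy–Schwarz inequality under $Z\,d\mathbb P$ give
$$
\big|\mathbb E[Zw(X')]-w(y)\big|\le C_R(\varepsilon+B^{-1/2})^{\gamma/2}.
$$
The constant $C_R$ does not depend on $\varepsilon$ or $B$.

The variable $Z$ is $\mathcal G_{i+B\ell}$-measurable, and $Z-1$ is within $KB^{-1/2}$ of $\mathcal S_B$. Hence
$$
\big|\mathbb E[Zw(X')]-\mathbb EF\big|=\big|\mathbb E[(Z-1)F]\big|\le K\|\Pi_BF\|+KB^{-1/2}.
$$
First choose $\varepsilon$ small, which fixes $K$. Then choose $B$ large. We obtain $|w(y)-\mathbb EF|\le K\|\Pi_BF\|+\eta/2$ whenever $|y-x|\le R\sqrt\tau$. Combining this with the tail bound proves the lemma. ∎

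*Proof of Theorem 4.1.* **Step 1: short intervals.** We first show that
$$
|v_k(x)-v_k(y)|\le C(|x-y|+\sqrt h)^{\gamma/2}. \tag{6.6}
$$
Put $\delta=|x-y|+\sqrt h$. We may assume $\delta\le1$.

If $1-t_k\le2\delta$, then $|v_k-g|\le C\sqrt\delta$ by (E1), and (6.6) follows. Otherwise choose $k'$ with $\delta\le t_{k'}-t_k\le2\delta$. Then $|v_k-P_{k,k'}v_{k'}|\le2\delta$, and (6.6) follows from (6.1).

A variance is at most the mean square distance to any constant. Using the constant $v_k(x)$ in (3.1), together with (6.6) and (E1), we get
$$
\mathbb E_{i,x}|N_k-N_i|^2\le C(t_k-t_i)^{\gamma/2}. \tag{6.7}
$$

**Step 2: an inequality between scales.** Define
$$
e_{i,\ell}(x)=\min_{\theta\in\mathbb R^d}\mathbb E_{i,x}\big|N_{i+\ell}-N_i-\theta\cdot(M_{t_{i+\ell}}-M_{t_i})\big|^2 .
$$
The minimizer $\theta_{i,\ell}(x)$ is Borel. By ellipticity,
$$
\ell h\,|\theta_{i,\ell}(x)|^2\le L\,\mathbb E_{i,x}|N_{i+\ell}-N_i|^2 .
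$$
Orthogonality of martingale increments and the Markov property give, under $\mathbb P_{i,x}$,
$$
d_q:=\operatorname{dist}(N_{i+q\ell}-N_i,\mathcal S_q)^2=\sum_{j<q}\mathbb E_{i,x}\,e_{i+j\ell,\ell}(X_{t_{i+j\ell}}).
$$

Choose $\eta$ with $3D\eta^2=1/2$, and take $B,K$ from Lemma 6.4. Suppose $k=i+DB\ell\le n$. Put $\tau=\ell h$, $\theta=\theta_{i,DB\ell}(x)$, and
$$
U=N_k-N_i-\theta\cdot(M_{t_k}-M_{t_i}),\qquad F=v_k(X_{t_k})-v_i(x)-\theta\cdot(X_{t_k}-x).
$$
Then $U-F=\int_{t_i}^{t_k}(r+\theta\cdot b)\,dt$, so
$$
\|U-F\|^2\le C\tau\big(\tau+\mathbb E_{i,x}|N_k-N_i|^2\big).
$$
Since $\mathbb EU=0$, Lemma 6.4 applied to $F$ gives
$$
\|\mathbb E[U|\mathcal G_{i+B\ell}]\|^2\le3K^2\|\Pi_BU\|^2+3\eta^2\|U\|^2+C\|U-F\|^2 .
$$
The variable on the left differs from $N_{i+B\ell}-N_i$ by an element of $\mathcal S_B$. The left side is therefore at least $d_B$.

Likewise, $U$ differs from $N_k-N_i$ by an element of $\mathcal S_{DB}$. Since $\mathcal S_B\subset\mathcal S_{DB}$,
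$$
\|\Pi_BU\|^2\le\|\Pi_{DB}U\|^2=\|U\|^2-d_{DB}.
$$
Finally, $\|U\|^2=e_{i,DB\ell}(x)$. Altogether,
$$
d_B+3K^2d_{DB}\le(3K^2+3\eta^2)\,e_{i,DB\ell}(x)+C\tau\big(\tau+\mathbb E_{i,x}|N_k-N_i|^2\big). \tag{6.8}
$$

**Step 3: averaging over the starting time.** Fix a starting point $(i_0,x_0)$, and write $\mathbb E$ for $\mathbb E_{i_0,x_0}$. Put
$$
\bar e(\ell)=\frac1\ell\sum_{i=i_0}^{n-\ell}\mathbb E\,e_{i,\ell}(X_{t_i}),
$$
where an empty sum is zero. Each step lies in at most $\ell$ of these blocks, so $\bar e(\ell)\le\operatorname{Var}Y\le4$.

Suppose $DB\ell\le n-i_0$. Evaluate (6.8) at $x=X_{t_i}$, take expectations, sum over $i_0\le i\le n-DB\ell$, and divide by $B\ell$.

For fixed $j<DB$, the indices $i+j\ell$ cover all but $(DB-1)\ell$ of the indices defining $\bar e(\ell)$. By (6.7),
$$
\sum_i\mathbb E\,e_{i+j\ell,\ell}(X_{t_{i+j\ell}})\ge\ell\big(\bar e(\ell)-C\tau^{\gamma/2}\big).
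$$
The last terms in (6.8) contribute at most $C\tau$, because $n\tau=\ell$ and $\sum_i\mathbb E|N_{i+DB\ell}-N_i|^2\le4DB\ell$. Hence
$$
(1+3DK^2)\,\bar e(\ell)\le\big(\tfrac12+3DK^2\big)\,\bar e(DB\ell)+C\tau^{\gamma/2}.
$$
Thus, for some $\varrho=\varrho(d,L)\in(0,1)$,
$$
\bar e(\ell)\le\varrho\,\bar e(DB\ell)+C(\ell h)^{\gamma/2}. \tag{6.9}
$$
If $DB\ell>n-i_0$, the sum defining $\bar e(\ell)$ has at most $DB\ell$ terms, and (6.9) follows directly from (6.7). So (6.9) holds for every $\ell\ge1$.

Iterating $s$ times gives
$$
\bar e(1)\le4\varrho^s+C\big((DB)^sh\big)^{\gamma/2}.
$$
Take the largest $s$ with $(DB)^s\le h^{-1/2}$. Then $\bar e(1)\le Ch^{2\alpha}$ for some $\alpha=\alpha(d,L)\in(0,\gamma/8]$. With $H_j=\theta_{j,1}$, the left side of (4.1) at $(i_0,x_0)$ equals $\bar e(1)$. ∎

### 6.2. Proof of Theorem 4.2

Let $\mathcal F_j=\sigma(\xi_l:l<j)$ and $m_j=\mathbb E[Y|\mathcal F_j]$. Then $m_i=J$ and $m_n=J(\xi)$.

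Since $\mathcal G_j$ is independent of $(\xi_l)_{l\ge j}$, we have $m_j=\mathbb E[N_j|\xi]$. Therefore
$$
m_{j+1}-m_j=\mathbb E\big[\mathrm{Adv}_j(X_{t_j},a_{t_j})\mid\xi\big]. \tag{6.10}
$$
By (6.6), the mean of $v_{j+1}(X_{t_{j+1}})$, started from $(t_j,x)$ with any action, is within $Ch^{\gamma/4}$ of $v_{j+1}(x)$. Hence $|\mathrm{Adv}_j|\le Ch^{\gamma/4}$, and $|m_{j+1}-m_j|\le Ch^\alpha$.

Put
$$
U_j=Y-N_j-\sum_{l\ge j}H_l(X_{t_l})\cdot(M_{t_{l+1}}-M_{t_l}).
$$
Given $\xi$, the process $W$ is still a Brownian motion, so the sum has conditional mean zero. Thus $m_n-m_j=\mathbb E[U_j|\xi]$. Jensen's inequality, the Markov property and Theorem 4.1 give
$$
\mathbb E[|m_n-m_j|^2\mid\mathcal F_j]\le\mathbb E[U_j^2\mid\mathcal F_j]\le Ch^{2\alpha}.
$$
Together with the bound on the jumps, this verifies the hypothesis of (E5) with $\beta=Ch^\alpha$. ∎

### 6.3. Proof of Theorem 4.3

In this proof, constants may depend on $\vartheta$ but not on $n$.

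**The system and the policy.** Write $x=(x',x'')\in\mathbb R^4\times\mathbb R^4$. Put $\beta=2\vartheta/3$, $q=1-\beta/2$, and
$$
V(x)=(|x'|^2-|x''|^2)\,|x|^{\beta-2},\qquad V(0)=0.
$$
This function is homogeneous of degree $\beta$. It changes sign when $x'$ and $x''$ are exchanged.

On the unit sphere, with $u=|x'|^2-|x''|^2$, the Laplacian in $x'$ is
$$
\Delta'V=(1-qu)\big(8-4q(1+u)\big)+2q(1-q)u(1+u).
$$
For $u\ge0$, the first term is positive and the second is nonnegative. For $u<0$, the first is at least $4$ and the second is at least $-1/8$. So $\Delta'V>0$, and by symmetry $\Delta''V<0$.

Let the two actions have covariances
$$
\Sigma_1=\operatorname{diag}(I_4,\varepsilon I_4),\qquad \Sigma_2=\operatorname{diag}(\varepsilon I_4,I_4),
$$
and put $G_a=\operatorname{tr}(\Sigma_a\nabla^2V)$. Fix $\varepsilon\in(0,1)$ so small that $G_1>0>G_2$ outside the origin and
$$
c_1:=\int V\,d\mathcal N(0,\Sigma_1)>0 .
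$$

Put $p=-G_2/(G_1-G_2)$ and $p(0)=1/2$. Then $p$ is smooth outside the origin, $p\ge p_0$ for some $p_0>0$, and $pG_1+(1-p)G_2=0$. Take $\xi_j$ uniform on $[0,1]$, and choose action $1$ when $\xi_j<p(X_{t_j})$.

Exchanging $x'$ and $x''$ turns $p$ into $1-p$. The law of $X$ is therefore invariant under this exchange.

**The function $V$ is almost conserved.** The process $\hat X_s=X_{sh}/\sqrt h$ has unit time step. Its transition operator $P$ does not depend on $n$.

Expand $V$ to third order on the ball of radius $|x|/2$ about $x$, and use Gaussian tails outside it. The odd terms vanish by symmetry, and the second-order term vanishes by the choice of $p$. Hence
$$
|PV(x)-V(x)|\le C(1+|x|)^{\beta-4}.
$$

Let $U(x)=(K^2+|x|^2)^{-1/2}$ with $K\ge1$. For both actions,
$$
\operatorname{tr}(\Sigma_a\nabla^2U)\le-4U^3+3|x|^2U^5\le-U^3 .
$$
Also $|\nabla^4U|\le CU^5$ and $U(x+z)\le(1+|z|)U(x)$, uniformly in $K$. For a large fixed $K$, Taylor's formula gives
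$$
PU-U\le-\tfrac12U^3+CU^5\le-\tfrac14U^3 .
$$
Thus $\sum_{j\ge0}P^j(U^3)\le4$. Since $|PV-V|\le CU^3$ and $V$ is $\beta$-Hölder, there is $C_0$ such that
$$
|\mathbb E_yV(\hat X_s)-V(y)|\le C_0\qquad\text{for all }y\text{ and all }s\ge0 .
$$

**The first draws are remembered.** Fix $m$ with $c_1m^{\beta/2}\ge C_0+2$, and let $\Omega_0=\{\xi_0,\dots,\xi_{m-1}<p_0\}$. On $\Omega_0$, the first $m$ actions equal $1$ whatever the state.

It follows that $\mathbb E[V(\hat X_s)|\Omega_0]$ is nonnegative for $s\le m$ and at least $2$ for $s\ge m$. For $n\ge2m$, homogeneity gives
$$
\mathbb E\Big[\int_0^1V(X_t)\,dt\,\Big|\,\Omega_0\Big]\ge h^{\beta/2}.
$$

Put $\rho=h^\beta$. Multiply $V$ by the radial cutoff $\min\{1,(|x|/\rho-1)_+\}$, and clip the result at $\pm1/\rho$. The resulting function $V_\rho$ is $C/\rho$-Lipschitz and satisfies
$$
|V-V_\rho|\le2\cdot\mathbf 1_{\{|x|\le2\rho\}}+\rho V^2 .
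$$
By (E1) and (E2), applied given $\xi$, replacing $V$ by $V_\rho$ changes the last expectation by at most $C\rho^{8/9}=o(h^{\beta/2})$.

Take $r=c\rho V_\rho$, with $c$ so small that $r$ is $1$-Lipschitz and bounded by $1$. By symmetry, $J=0$. For large $n$,
$$
\mathbb E|J(\xi)|\ge p_0^m\,\mathbb E[J(\xi)|\Omega_0]\ge c\,h^{3\beta/2}=c\,h^\vartheta. \qquad∎
$$

### 6.4. Proof of Theorem 4.4

**Part 1.** All the laws $Q_n$ and $Q_n^\xi$ are laws of elliptic Itô processes started from $x_0$. They therefore lie in one compact set. It suffices to compare them on a countable separating family of functionals $\prod_{k=1}^mg_k(X_{s_k})$, where $0<s_1<\dots<s_m\le1$ and each $g_k$ is Lipschitz with $|g_k|\le1$.

Put $i_0=0$ and $i_k=\lfloor ns_k\rfloor$. Replacing $s_k$ by $t_{i_k}$ costs $O(\sqrt h)$. Define $f_m=g_m$ and $f_k=g_kP_{i_k,i_{k+1}}f_{k+1}$.

Let $P^\xi_{i,k}$ be the transition operators given $\xi$, and let $\mu_i^\xi$ be the law of $X_{t_i}$ given $\xi$. By telescoping, the two expectations differ by at most
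$$
\sum_{k=1}^m\int\big|(P^\xi_{i_{k-1},i_k}-P_{i_{k-1},i_k})f_k\big|\,d\mu^\xi_{i_{k-1}} .
$$

Fix $\varepsilon>0$. By (6.1) and mollification, for large $n$ each $f_k$ is within $\varepsilon$ of a function bounded by $1$ with Lipschitz constant $C_\varepsilon\ge1$ independent of $n$. Let $I_k$ be the $k$th integral after this replacement.

Theorem 4.2 applies on $[t_{i_{k-1}},t_{i_k}]$ after a shift of time. The measure $\mu^\xi_{i_{k-1}}$ is independent of the draws used on that interval. Jensen's inequality therefore gives
$$
\mathbb E\exp(ch^{-\alpha}I_k/C_\varepsilon)\le2 .
$$
By the Borel–Cantelli lemma, $I_k\to0$ almost surely. Now let $\varepsilon\to0$ along a sequence.

**Part 2.** By (E4), for $t\in[t_{j-1},t_j-h/2]$ the conditional mean of $|\psi(X_{t_j})|$ given the past at time $t$ is at most $C(|\psi|*p_h)(X_t)$. Here $p_h$ is a Gaussian probability density. Averaging over $t$, and using (E2) and Young's inequality, gives
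$$
h\sum_{j=1}^n\mathbb E|\psi(X_{t_j})|\le C\|\psi\|_{L^{d+1}}. \tag{6.11}
$$

Let $f\in C_c^\infty(\mathbb R^d)$, and let $\mathcal L$ be the generator of (2.2). Itô's formula and (H.1) give
$$
\mathbb E[f(X_{t_{j+1}})-f(X_{t_j})\mid\mathcal G_j]=h\,\mathcal Lf(X_{t_j})+O(h^{3/2}).
$$
Hence, for $s<t$ and a bounded continuous functional $\Phi$ of the path up to time $s$,
$$
\mathbb E\Big[\Phi\Big(f(X_t)-f(X_s)-h\sum_{s\le t_j<t}\mathcal Lf(X_{t_j})\Big)\Big]\to0 .
$$
The function $\mathcal Lf$ is bounded and compactly supported. Approximate it in $L^{d+1}$ by continuous compactly supported functions, for which we can pass to the limit along a weakly convergent subsequence. The approximation error is controlled by (6.11) before the limit. After the limit it is controlled by (E2), which every limit law inherits.

Thus every limit point solves the martingale problem for $\mathcal L$. The last assertion follows from part 1. ∎

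### 6.5. Proofs of Proposition 5.1 and Theorem 5.1

*Proof of Proposition 5.1.* The increment $M_{t_{j+1}}-M_{t_j}$ has mean zero given the state and the action. So the advantage is a conditional mean of
$$
N_{j+1}-N_j-H_j(X_{t_j})\cdot(M_{t_{j+1}}-M_{t_j}).
$$
These variables are orthogonal. Jensen's inequality and (4.1) give the first claim.

For the second, let $\pi_s=(1-s)\pi+s\pi'$. Its value $J_s$ is a polynomial in $s$. Differentiating one transition at a time gives
$$
\frac{dJ_s}{ds}=\sum_j\mathbb E^{\pi_s}\int_A\mathrm{Adv}^{\pi_s}_j(X_{t_j},a)\,(\pi'-\pi)(da|t_j,X_{t_j}).
$$
We have $\int_A(d\pi'-d\pi)^2/d\pi_s\le2\varepsilon^2/\min(s,1-s)$. The Cauchy–Schwarz inequality and the first claim yield
$$
|dJ_s/ds|\le Ch^\alpha\sqrt n\,\varepsilon\,\min(s,1-s)^{-1/2}.
$$
Integrate over $s\in(0,1)$. ∎

*Proof of Theorem 5.1.* Under each $\mathbb P_{t,x}$, the canonical process is an elliptic Itô process. Lemma 6.2 holds for its transition operators, as shown at the end of Appendix A. Section 6.1 therefore applies with $r=0$ and with $\mathcal G_k$ generated by the path up to time $t_k$. This proves part 1.

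For part 2, let $\mathcal I_{s,t}$ be the space of square-integrable stochastic integrals against $M$ over $[s,t]$. It is closed in $L^2$. Rescale $[s,t]$ to unit length and let $n\to\infty$ in part 1. Since that bound is uniform in the starting point, the Markov property gives
$$
g(X_t)-\mathbb E[g(X_t)|X_s]\in\mathcal I_{s,t}
$$
for every bounded Lipschitz $g$. By density in $L^2$ of the law of $X_t$, the same holds for bounded Borel $g$.

Consider a product $\prod_{k=1}^mg_k(X_{s_k})$ with bounded Borel factors and $s_1<\dots<s_m$. Modulo $\mathcal I_{0,1}$, its last factor can be replaced by a bounded function of $X_{s_{m-1}}$. By induction, the product belongs to $\mathbb R+\mathcal I_{0,1}$. Such products span a dense subspace of $L^2$, which proves part 2.

For part 3, suppose $\mathbb P_{0,x}$ is a proper convex combination of two solutions, one of them $\mathbb P'$. The density process $Z$ of $\mathbb P'$ is bounded, and $Z=1+\int H\cdot dM$ by part 2. Since $M$ is also a $\mathbb P'$-martingale, $\langle Z,M\rangle=0$. Ellipticity forces $H=0$, so $\mathbb P'=\mathbb P_{0,x}$. ∎

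## Appendix A. Proofs of Lemmas 6.1 and 6.2

*Proof of Lemma 6.1.* By scaling and translation, take $s=0$, $\tau=1$ and $y=0$.

**Parts 1 and 3.** For $\Lambda\ge1$, put $\theta(z)=-\Lambda z\min(1,\Lambda/|z|)$. This function is bounded and Lipschitz. Let $Z_t$ be the stochastic exponential of $\int_0^t\theta(X_u)\cdot dM_u$. Put $Z=Z_1$ and $d\mathbb Q=Z\,d\mathbb P$.

Under $\mathbb Q$, the drift of $X$ is $b_t+\Sigma_t\theta(X_t)$, and
$$
z\cdot\Sigma_t\theta(z)\le-(\Lambda/L)\,|z|^2\,\mathbf 1_{\{|z|\le\Lambda\}}\le0 .
$$

Let $k(t)=1/(1+(1+2L^2)t)$, so that $\kappa_0\le k\le1$. By Itô's formula, the drift of $\Phi_t=\exp(k(t)|X_t|^2)$ under $\mathbb Q$ is at most
$$
\Phi_t\big[(k'+k^2+2L^2k^2)|X_t|^2+2L^2\big]=2L^2\Phi_t .
$$
Localization and Fatou's lemma give $\mathbb E^{\mathbb Q}e^{\kappa_0|X_t|^2}\le e^{2L^2+|x|^2}$. The same computation with $\theta=0$ and $x=0$ proves part 1.

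In particular, $\mathbb E^{\mathbb Q}|X_t|^4\le C_R$, uniformly in $\Lambda$. So $\varphi(t)=\mathbb E^{\mathbb Q}|X_t|^2$ satisfies
$$
\varphi'\le2L^2+\varphi-\frac{2\Lambda}L\big(\varphi-C_R\Lambda^{-2}\big)\le C_R'-\frac{2\Lambda}L\varphi .
$$
Hence $\varphi(1)\le R^2e^{-2\Lambda/L}+C_R'L/(2\Lambda)$. Fix $\Lambda=\Lambda(R,\varepsilon,L)$ so that this is at most $\varepsilon^2$.

Finally, $Z-1=\int_0^1\zeta_t\cdot dM_t$ with $\zeta_t=Z_t\theta(X_t)$. All moments of $Z_t$ are bounded in terms of $\Lambda$ and $L$. Since $\theta$ is bounded and Lipschitz, $\mathbb E|\zeta_t-\zeta_u|^2\le C_\Lambda|t-u|$. Freezing $\zeta$ at the left endpoints of $B$ equal intervals proves the last assertion.

**Part 2.** For $\delta\in(0,1]$, put $S=1-t+\delta^2\le2$, $q=3L^3$, and
$$
\psi(t,z)=S^{-q}e^{-L|z|^2/S}.
$$
With $w=|X_t|^2/S$, the drift of $\psi(t,X_t)$ under $\mathbb P$ is at least
$$
\frac\psi S\big[(q-Lw)+(2Lw-L^3)-(Lw+L^3S)\big]\ge0 .
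$$
The three terms come from the time derivative, the diffusion and the drift. Therefore
$$
\mathbb P(|X_1|\le\rho)+e^{-L\rho^2/\delta^2}\ge\mathbb Ee^{-L|X_1|^2/\delta^2}\ge2^{-q}\delta^{2q}e^{-L|x|^2}.
$$
Take $\delta=\rho^2/(C_2(1+|x|))$ with $C_2=C_2(L)$ large. The second term on the left is then at most half of the right side, and part 2 follows. ∎

*Proof of Lemma 6.2.* Fix $i$ and $x$, and put $u_j=P_{j,k}f$. For integers $N\ge1$, let
$$
\mathcal Q_N=\{(j,y):\ i\le j\le\min(i+4^N,k),\ |y-x|_\infty\le2^N\sqrt h\}.
$$
Let $m_N$ and $\omega_N$ be the infimum and the oscillation of $u_j(y)$ over $\mathcal Q_N$. Let $N_*$ be the largest integer with $i+4^{N_*}\le k$.

**Step 1: hitting a level set at a grid time.** Let $2\le N\le N_*$. Call $(j,y)\in\mathcal Q_N$ *good* if $j>i+4^N/2$ and $u_j(y)\ge m_N+\omega_N/2$. Replacing $f$ by $1-f$ if necessary, we may assume that the good points fill at least half of $\mathcal Q_N\cap\{j>i+4^N/2\}$. Here we use the product of counting measure and Lebesgue measure.

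Divide the spatial cube into cells of side $\sqrt h$. Call a pair $(j,\text{cell})$ *rich* if good points fill at least a quarter of the cell at time $j$. At least a third of the pairs with $j>i+4^N/2$ are rich. Let
$$
\Gamma=\bigcup_{\text{rich pairs}}[t_j-\tfrac34h,\ t_j-\tfrac14h]\times\overline{\text{cell}} .
$$
Apply (E3) with $R=2^N\sqrt h$. From any starting point in $\mathcal Q_{N-1}$, the process hits $\Gamma$ with probability at least $c$.

The action is constant from that hitting time until the next grid time. By (E4), whatever this action is, the process is then at a good point with conditional probability at least $c$. Thus it visits a good point with probability at least some $c_0=c_0(d,L)>0$.

**Step 2: decay of the oscillation.** Start from $(j,y)\in\mathcal Q_{N-1}$. Let $\nu$ be the index of the first visit to a good point, or $i+4^N$ if there is none.

For $s\ge1$, (E1) shows that $(\nu,X_{t_\nu})$ lies outside $\mathcal Q_{N+s-1}$ with probability at most $Ce^{-c4^s}$. On $\mathcal Q_{N+s}$ we have $u\ge m_N-(\omega_{N+s}-\omega_N)$. Optional stopping gives
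$$
u_j(y)-m_N\ge\frac{c_0}2\omega_N-C\sum_{s\ge1}e^{-c4^s}(\omega_{N+s}-\omega_N).
$$
Hence
$$
\omega_{N-1}\le\Big(1-\frac{c_0}2\Big)\omega_N+C\sum_{s\ge1}e^{-c4^s}(\omega_{N+s}-\omega_N). \tag{A.1}
$$

Choose $\gamma\in(0,1)$ so small that
$$
\Big(1-\frac{c_0}2\Big)2^\gamma+C\sum_{s\ge1}e^{-c4^s}\big(2^{\gamma(s+1)}-1\big)<1 .
$$
The sequence $2^{-\gamma N}\omega_N$ attains its maximum. Suppose that the maximum is positive and is attained at $N-1$, where $2\le N\le N_*$. Then
$$
\omega_{N-1}\le\omega_{N+s}\le2^{\gamma(s+1)}\omega_{N-1}\qquad\text{for all }s\ge0,
$$
which contradicts (A.1). So the maximum is zero or is attained at an index at least $N_*$. Since every $\omega_N\le1$, we obtain $\omega_N\le2^{\gamma(N-N_*)}$ for all $N\ge1$.

To deduce (6.1), take the smallest $N\ge1$ with $(i,y)\in\mathcal Q_N$, and note that $2^{N_*}\ge\frac12\sqrt{k-i}$.

**Step 3: proof of (6.2).** If $|y-x|\ge\sqrt h$, then (6.1) gives $u(y)\ge\varepsilon/2$, provided the constant $c$ in the radius is small enough.

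Suppose instead that $|y-x|<\sqrt h$. The kernel of $P_{i,i+1}$ is a mixture of the densities in (E4), so it satisfies the same bounds. Let $E$ be the ball of radius $R\sqrt h$ about $x$, with $R^2=C(1+\log(1/\varepsilon))$. The upper bound in (E4) gives
$$
\varepsilon/2\le Ch^{-d/2}\int_Eu_{i+1}(z)\,dz .
$$
The lower bound then gives
$$
u(y)\ge c\,e^{-C(R+1)^2}h^{-d/2}\int_Eu_{i+1}(z)\,dz\ge c\varepsilon^C. \qquad∎
$$

*Lemma 6.2 for the families of Section 5.3.* Put $u(t,y)=\mathbb E_{t,y}f(X_{t_k})$, and fix any $h'\in(0,h]$. Define $\mathcal Q_N$ with $h'$ in place of $h$, using all real times in $[t_i,\min(t_i+4^Nh',t_k)]$.

In Step 1, let $\Gamma$ be a compact subset of the good set with at least half its Lebesgue measure, and apply (E3) directly. In Step 2, stop at the hitting time of $\Gamma$ or at the final time of $\mathcal Q_N$, and use the strong Markov property. This gives (6.1) with $h'$ in place of $h$.

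Letting $h'\to0$ removes the term $\sqrt{h'}$, and (6.2) follows immediately. The Gaussian bounds (E4) are not used.
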